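# An Elementary Proof of the Boundary Criterion for Calmness of Convex Systems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 49J52, 46A22.

*Key words and phrases.* calmness, convex systems, constraint qualifications, separation of convex sets.

**Abstract**

Henrion and Jourani gave sufficient conditions for the calmness of a lower semicontinuous convex inequality on a closed convex subset of a Banach space. The conditions involve the boundaries of a subdifferential and a normal cone and, in one case, a qualification condition of compactness type. We give a short proof of their theorem that rests on the Hahn–Banach theorem alone. It needs no subdifferential calculus, open mapping theorem, variational principle or weak* compactness, and it is valid in every real normed space.

## 1 Introduction

Let $C$ be a closed convex subset of a real normed space $X$, and let $f: X\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous. The multifunction

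$$M(y):=\{x\in C\mid f(x)\le y\}\qquad(y\in\mathbb R) \tag{1}$$

is *calm* at a point $(0,\bar x)$ of its graph if

$$d(x,M(0))\le L|y|\qquad\forall y\in\mathcal V\quad\forall x\in M(y)\cap\mathcal U \tag{2}$$

for some $L>0$ and some neighborhoods $\mathcal V$ of $0$ and $\mathcal U$ of $\bar x$. Building on finite-dimensional work of Henrion and Outrata [3], Henrion and Jourani ([2], Th. 3.3) showed for Banach spaces that calmness can be detected from the boundaries of the subdifferential of $f$ and of the normal cone to $C$. Their result is Theorem 3.3 below. For $C=X$, the boundary condition has since been related to the stability of error bounds (see [5], [6]).

The proof in [2] relies on two substantial tools. One is the Robinson–Ursescu theorem, combined with the equivalence of metric regularity and the Aubin property. The other is a sum rule for compactly epi-Lipschitzian data, derived from Jourani's intersection formula ([4], Cor. 4.5). The proof also distinguishes several positions of the subdifferential relative to the origin and to the normal cone. Other results for convex sets could replace the intersection formula, such as the structure theorem of Borwein, Lucet and Mordukhovich ([1], Th. 2.5) or the convex extremal principle of Mordukhovich and Nam ([7], Th. 2.5). The work would then lie in the proofs of those results.

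We use none of these tools. If $f$ is negative somewhere on $C$, calmness follows by moving along a segment. Otherwise, one separation of convex sets shows that $f$ grows at least linearly on $C$ away from $\bar x$. The only obstacle is that both sets may have empty interior. We remove it by adding finitely many segments to one set, each oriented so that the sets remain disjoint. Remarks 3.2 and 3.4 credit the ingredients taken from earlier work.

## 2 Notation

The dual $X^*$ carries the norm topology, and 'int', 'cl' and 'bd' stand for interior, closure and boundary. Closed balls in $X$ and $X^*$ are written $B(x,r)$ and $B^*(x^*,r)$, and $[0,v]:=\{tv\mid 0\le t\le1\}$. For $\bar x\in C$ with $f(\bar x)<\infty$, the normal cone, the subdifferential and the singular subdifferential are

$$
\begin{aligned}
N(C;\bar x)&=\{x^*\mid\langle x^*,x-\bar x\rangle\le0\ \ \forall x\in C\},\\
\partial f(\bar x)&=\{x^*\mid\langle x^*,x-\bar x\rangle\le f(x)-f(\bar x)\ \ \forall x\in X\},\\
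\partial^\infty f(\bar x)&=\{x^*\mid\langle x^*,x-\bar x\rangle\le0\ \ \forall (x,s)\in\operatorname{epi}f\},
\end{aligned}
$$

where $\operatorname{epi}f=\{(x,s)\in X\times\mathbb R\mid f(x)\le s\}$. All three sets are closed.

A subset $S$ of a normed space is *compactly epi-Lipschitzian* at $z\in S$ if $(S\cap B(z,r))+B(0,tr)\subseteq S-tK_0$ for some compact $K_0$, some $r>0$ and all $t\in(0,r)$. Fixing one such $t$ and putting $K:=-tK_0$ gives the only consequence that we need:

$$\operatorname{int}(S+K)\ne\emptyset\quad\text{for some compact set }K. \tag{3}$$

Two sets $S,T$ are *separated* if there is a nonzero continuous linear functional $z^*$ with $\sup_S z^*\le\inf_T z^*$. We use the Hahn–Banach theorem in two textbook forms:

- two nonempty disjoint convex sets are separated if one of them has an interior point;
- $\|x\|=\sup\{\langle x^*,x\rangle\mid x^*\in B^*(0,1)\}$.

## 3 Calmness of a convex inequality on a convex set

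We begin with the separation step.

**Lemma 3.1** *Let $S,T$ be nonempty disjoint convex subsets of a real normed space. If $S$ is closed and satisfies (3), then $S$ and $T$ are separated.*

**Proof.** After translating $K$, we have $2B\subseteq S+K$ for some ball $B=B(0,\rho)$ with $\rho>0$. Choose $v_1,\dots,v_n$ with $K\subseteq\{v_1,\dots,v_n\}+B$, and put

$$D:=S+[0,v_1]+\dots+[0,v_n].$$

This set is convex, and it is closed as the sum of a closed set and a compact set. It contains each $S+v_i$, so $2B\subseteq D+B$. By induction, $(k+1)B\subseteq kD+B$ for all $k\ge1$. Dividing by $k$ gives $B\subseteq D+k^{-1}B$, and hence $B\subseteq\operatorname{cl}D=D$.

Next we orient the segments. If a convex set $A$ misses $T$ and $v$ is any vector, then $\{\lambda\in\mathbb R\mid\lambda v\in T-A\}$ is an interval, possibly empty, that does not contain $0$. It therefore lies on one side of $0$, so $A+[0,v]$ or $A+[0,-v]$ misses $T$. Applying this $n$ times, starting from $A=S$, we obtain signs $\varepsilon_i=\pm1$ such that

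$$D':=S+[0,\varepsilon_1v_1]+\dots+[0,\varepsilon_nv_n]$$

misses $T$. Since $[0,-v]=[0,v]-v$, the set $D'$ is a translate of $D$ and has an interior point. Thus $D'$ and $T$ are separated, and $S\subseteq D'$. ■

**Remark 3.2** *The passage from $2B\subseteq D+B$ to $B\subseteq D$ is Rådström's cancellation argument [8]. Property (3), and the idea of replacing $K$ by a polytope, come from the study of compactly epi-Lipschitzian convex sets in [1]. That paper is the work closest to the lemma, and separation of such sets can also be deduced from its structure theorem. The choice of a sign is a variant of the one-step extension in classical proofs of the Hahn–Banach theorem. What shortens the argument here is that reversing a segment merely translates the sum, so no structure theory is needed.*

The next theorem is Theorem 3.3 of [2], without the assumption that $X$ is complete. It involves the qualification condition

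$$
\left.\begin{array}{l}
\partial^\infty f(\bar x)\cap-N(C;\bar x)=\{0\},\ \text{ and}\\
C\text{ is compactly epi-Lipschitzian at }\bar x\text{ or }\operatorname{epi}f\text{ is so at }(\bar x,f(\bar x)).
\end{array}\right\}\qquad(\mathrm{CQ}^*)
$$

**Theorem 3.3** *Let $X$ be a real normed space, $C\subseteq X$ closed and convex, $f:X\to\mathbb R\cup\{\infty\}$ convex and lower semicontinuous, and $M$ given by (1). If $\bar x\in M(0)$, then each of the following conditions implies that $M$ is calm at $(0,\bar x)$:*

$$f(\bar x)<0, \tag{4}$$

$$\operatorname{bd}\partial f(\bar x)\cap-\operatorname{bd}N(C;\bar x)\ne\partial f(\bar x)\cap-N(C;\bar x), \tag{5}$$

$$\operatorname{bd}\partial f(\bar x)\cap-\operatorname{bd}N(C;\bar x)=\emptyset\quad\text{and}\quad(\mathrm{CQ}^*). \tag{6}$$

**Proof.** *Case 1: $f(u)=-\delta<0$ for some $u\in C$.* Let $x\in M(y)$. If $y\le0$, then $x\in M(0)$. If $y>0$, put $\theta:=y/(y+\delta)$. The point $(1-\theta)x+\theta u$ lies in $C$, and the value of $f$ there is at most $(1-\theta)y-\theta\delta=0$. In both situations,

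$$d(x,M(0))\le\delta^{-1}\|x-u\|\,|y|, \tag{7}$$

which gives (2) on any bounded neighborhood $\mathcal U$ of $\bar x$.

*Case 2: $f\ge0$ on $C$.* Then $f(\bar x)=0$, so (5) or (6) holds. We first show that (6) implies (5) in this case. According to whether $\operatorname{epi}f$ or $C$ is compactly epi-Lipschitzian, take

$$S=\operatorname{epi}f,\quad T=C\times(-\infty,0)\qquad\text{or}\qquad S=C\times(-\infty,0],\quad T=\{(x,s)\mid f(x)<s\}.$$

These sets are nonempty, convex and disjoint, and $S$ is closed and satisfies (3). (For the second choice, use $K\times\{0\}$, where $\operatorname{int}(C+K)\neq\emptyset$.) By Lemma 3.1, $S$ and $\operatorname{cl}T$ are separated. For either choice these two sets are $\operatorname{epi}f$ and $C\times(-\infty,0]$, so there is $(x^*,\lambda)\ne(0,0)$ with

$$\langle x^*,x-c\rangle\le\lambda s\qquad\forall(x,s)\in\operatorname{epi}f\quad\forall c\in C.$$

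Taking $(x,s)=(\bar x,0)$ shows that $x^*\in-N(C;\bar x)$. Taking $c=\bar x$ shows that $\langle x^*,x-\bar x\rangle\le\lambda s$ on $\operatorname{epi}f$, and the point $(\bar x,1)$ gives $\lambda\ge0$. If $\lambda=0$, then $0\ne x^*\in\partial^\infty f(\bar x)\cap-N(C;\bar x)$, contrary to $(\mathrm{CQ}^*)$. Hence $\lambda>0$ and $x^*/\lambda\in\partial f(\bar x)\cap-N(C;\bar x)$. The right side of (5) is thus nonempty, while the left side is empty by (6).

It remains to derive calmness from (5). The sets $\partial f(\bar x)$ and $-N(C;\bar x)$ are closed, so (5) says that they have a common point which is interior to at least one of them. Consequently,

$$B^*(0,\alpha)\subseteq\partial f(\bar x)+N(C;\bar x)\quad\text{for some }\alpha>0.$$

By the definitions, every $p^*$ in this sum satisfies $\langle p^*,x-\bar x\rangle\le f(x)$ for $x\in C$. Taking the supremum over $B^*(0,\alpha)$ yields

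$$\alpha\|x-\bar x\|\le f(x)\qquad\forall x\in C. \tag{8}$$

Therefore $d(x,M(0))\le\|x-\bar x\|\le\alpha^{-1}|y|$ for all $y\in\mathbb R$ and $x\in M(y)$. ■

**Remark 3.4** *Estimate (7) is Robinson's segment argument [9], which here replaces the Robinson–Ursescu theorem. Estimate (8) is formula (11) of [2], whose two derivations we have merged by using the sum $\partial f(\bar x)+N(C;\bar x)$. The further case distinctions of [2] are unnecessary because, under (6), any common point of $\partial f(\bar x)$ and $-N(C;\bar x)$ already gives (5).*

The proof uses each part of $(\mathrm{CQ}^*)$ once: the second to separate, and the first to exclude $\lambda=0$. The following examples show that neither part can be dropped from (6).

**Example 3.5** *Let $X=\mathbb R^2$, $\bar x=0$ and $C=\{x\mid x_1\le0\}$. Put $f(x)=x_2^2-\sqrt{x_1}$ for $x_1\ge0$ and $f(x)=\infty$ otherwise. Then $\partial f(0)=\emptyset$ and $C$ is compactly epi-Lipschitzian at $0$, so (6) holds except for the first part of $(\mathrm{CQ}^*)$. Since $M(y)=\{0\}\times[-\sqrt y,\sqrt y]$ for $y\ge0$, calmness fails.*

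**Example 3.6** *Let $X=\ell^2\times\ell^2\times\mathbb R$, $\bar x=0$ and $C=\ell^2\times\{0\}\times\mathbb R$. With $\Lambda u:=(u_k/k)_k$ and $a:=(1/k)_k$, put $f(u,v,t)=\langle a,u\rangle+t^2$ if $v=\Lambda u$ and $f(u,v,t)=\infty$ otherwise. Then*

$$N(C;0)=\{0\}\times\ell^2\times\{0\},\quad\partial^\infty f(0)=\{(-\Lambda w,w,0)\mid w\in\ell^2\},\quad\partial f(0)=(a,0,0)+\partial^\infty f(0).$$

*The first part of $(\mathrm{CQ}^*)$ holds because $\Lambda$ is injective, and $\partial f(0)\cap-N(C;0)=\emptyset$ because $a\notin\Lambda(\ell^2)$. So (6) holds except for the second part of $(\mathrm{CQ}^*)$. Here $M(y)=\{0\}\times\{0\}\times[-\sqrt y,\sqrt y]$ for $y\ge0$, and calmness fails again.*

## 4 Conclusion

Under any of the conditions (4)–(6), the convex system (1) either has a Slater point or satisfies the growth estimate (8), and each alternative gives calmness directly. The compactly epi-Lipschitzian hypothesis enters only through (3), which allows finitely many oriented segments to supply the interior point needed for separation. The criterion of Henrion and Jourani thus follows from the Hahn–Banach theorem, whether or not the space is complete.
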